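# Operator Norm Consistency of Frobenius-Regularized Estimators for the Multivariate von Mises Distribution

Claude

*Autonomous unpublished manuscript*

The Frobenius-penalized pseudo-likelihood estimator of the $p$-variate von Mises distribution is known to be consistent when $p$ and the penalty are fixed. We give finite-sample bounds that allow both to grow with the sample size $N$. We assume that $P=\operatorname{diag}(\kappa)-\Lambda$ is positive semidefinite with bounded norm and that the concentrations are bounded away from zero. The mean is unknown and no sparsity is required. With penalty weights $o(N)$, the estimator is consistent in operator norm when $N/p^{3/2}\to\infty$, although there are order $p^2$ parameters. If the rows of $\Lambda$ are small, or the concentrations are large relative to the conditioning of the model, then $N/p\to\infty$ suffices, and weights $O(\sqrt{pN})$ give the minimax rate $\sqrt{p/N}$. The same holds on the whole class if symmetry is imposed after the maximization instead of during it. For $N\gtrsim p^2$, we also give weights that adapt optimally to the accuracy of the prior guess.

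## 1. INTRODUCTION

The torsion angles of a protein, the phases of neural signals and the angles between the dendrites of a neuron are all observations on a torus. A standard model for such data is the multivariate von Mises distribution [1]. Its normalizing constant has no known closed form, so it is commonly fitted by pseudo-likelihood [2]. In dimension $p$ it has order $p^2$ parameters, and the number $N$ of samples is often much smaller.

For this situation, Rodriguez-Lujan, Larrañaga and Bielza [3] proposed a weighted Frobenius norm penalty. Their Proposition 1 states that the resulting estimator is consistent for fixed $p$ and a fixed penalty. The proof takes the mean as known and works in a compact neighborhood of the true parameter. They leave open the convergence rate and the choice of the weights. Their simulations include $p=50$ and $N=100$, a regime that fixed-dimensional theory does not describe.

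Other work on circular models covers $L_1$ penalization [4], score matching [5,6] and sparse structure recovery [7]. For continuous Markov random fields and exponential families, finite-sample guarantees are available in entrywise or Frobenius norm [8,9]. The closest results for dense models concern the Ising model [10,11]. In particular, Daskalakis, Kandiros and Yao [11] obtain Frobenius error $\epsilon$ from $\tilde O(p^2/\epsilon^2)$ samples by constrained pseudo-likelihood, assuming a bounded operator norm and a modified log-Sobolev inequality. No argument through the Frobenius norm can reach $N\ll p^2$, because consistency in that norm is impossible there (Proposition 2).

In this paper we prove consistency in operator norm with far fewer samples than parameters. This norm controls every entry and every eigenvalue of $P$. We work with positive semidefinite $P$ of bounded norm and with concentrations bounded below. On this class, the estimator of [3] has error $O(\sqrt{p/N}+(p^{3/2}+h)/N)$ whenever this quantity is small, where $h$ is the largest penalty weight. We remove the term $p^{3/2}/N$ for weak rows, for high concentration, and on the whole class for a version that is symmetrized after the maximization. In these cases the sample requirement is optimal, and so is the rate when $h=O(\sqrt{pN})$, with no logarithmic loss. We know of no earlier published bound of this kind for pseudo-likelihood in a dense non-Gaussian model.

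Section 2 establishes a dimension-free log-Sobolev inequality for the model and studies the pseudo-likelihood. Section 3 proves the main theorem. Section 4 gives lower bounds and a rule for the weights, and Section 5 lists what remains open.

## 2. THE MULTIVARIATE VON MISES DISTRIBUTION

### 2.1. Density and Parameter Space

The density on the $p$-torus is proportional to

$$\exp\Big\{\kappa\cdot\cos(\theta-\mu)+\tfrac12\sin(\theta-\mu)^T\Lambda\sin(\theta-\mu)\Big\},$$

where $\Lambda$ is symmetric with zero diagonal. In [3], $P=\operatorname{diag}(\kappa)-\Lambda$ is required to be positive definite, which ensures that $\mu$ is the unique maximum of the density [12]. For $K\ge1$ we consider

$$\mathcal P_K=\{P:\ 0\preceq P\preceq KI,\ \ \kappa_j\ge 1/K\text{ for all }j\}.$$

Every positive definite $P$ lies in some $\mathcal P_K$. From now on $P\in\mathcal P_K$, so $\|\Lambda\|\le K$. The positive constants $c,C$ depend only on $K$ and may change from line to line.

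We write $|\cdot|$ for the Euclidean norm, $|\cdot|_q$ for the $\ell_q$ norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Row $j$ of a matrix $Q$ is $Q_j$, and $Q^\circ$ is $Q$ with its diagonal set to zero. Thus $\|Q^\circ\|\le2\|Q\|$.

By rotation equivariance we take $\mu=0$. Put $s=\sin\theta$ and $\Sigma=\mathbb E ss^T$. The law of $\theta$ is invariant under $\theta\mapsto-\theta$, so odd functions have mean zero.

### 2.2. Concentration of Measure

The density is not log-concave, so we begin with a one-dimensional inequality. The proof uses the test function method of Chen and Wang [13]; see [14] for the related inequalities weighted by Stein kernels.

**LEMMA 1.** *Let $\kappa>0$, let $g\in C^2[-1,1]$ be concave, and put $u=\sqrt{1-s^2}$. Under the density $\rho\propto e^{g(s)}\cosh(\kappa u)/u$ on $(-1,1)$, every $\varphi\in C^1[-1,1]$ satisfies*

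$$\operatorname{Var}\varphi\le\frac{\tanh\kappa}{\kappa}\,\mathbb E\varphi'^2 .$$

*Proof.* Put $\rho_0=\cosh(\kappa u)/u$, and shift $g$ so that $\rho=\rho_0e^g$. Let $k=u\tanh(\kappa u)/\kappa$ and $T_0=k\rho_0=\sinh(\kappa u)/\kappa$, so that $T_0'=-s\rho_0$. Define

$$\omega(s)=\frac1{k(s)T_0(s)}\int_{|s|}^1xk(x)\rho_0(x)\,dx .$$

Since $k$ decreases in $|s|$, we have $0\le\omega\le1$. Differentiating $k\omega T_0$ gives $(k\omega)'=-(1-\omega)s$.

Let $T=T_0\exp(\int_0^s\omega g')$ and $Z=\exp(\int_0^s\omega g'-g)$, so that $T=k\rho Z$. The function $b=-T'/\rho=(s-k\omega g')Z$ satisfies

$$b'=\big[1-k\omega g''+k\omega(1-\omega)g'^2\big]Z\ge Z .$$

Because $T(\pm1)=0$, we have $\int_t^1b\rho=T(t)=-\int_{-1}^tb\rho$. By Cauchy–Schwarz and Fubini,

$$\operatorname{Var}\varphi\le\iint_{x<y}(b(y)-b(x))\Big(\int_x^y\frac{\varphi'^2}{b'}\Big)\rho(x)\rho(y)\,dx\,dy=\int\frac{T}{b'}\varphi'^2\le\int k\varphi'^2\rho .$$

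Finally, $k\le\tanh(\kappa)/\kappa$. □

The next proof combines Helffer's method, as presented in [15], with stochastic localization [16]. Bauerschmidt and Bodineau [17] proved a related inequality under a bound on the whole spectral width of the interaction.

**PROPOSITION 1.** *For $P\in\mathcal P_K$:*

*(i) $\operatorname{Ent}(f^2)\le C\,\mathbb E|\nabla f|^2$ for smooth $f$ on the torus;*

*(ii) $cI\preceq\Sigma\preceq CI$;*

*(iii) if $P\succ0$, then $\operatorname{Var}\varphi(s)\le\mathbb E[\nabla\varphi^TP^{-1}\nabla\varphi]$ for smooth $\varphi$.*

*Proof.* For $t\in[0,1]$ and $y\in\mathbb R^p$, let

$$\nu_{t,y}\propto\exp\{\kappa\cdot\cos\theta+\tfrac12(1-t)s^T\Lambda s-\tfrac12tK|s|^2+y\cdot s\}.$$

*A variance bound for $\nu_{t,y}$.* Replacing each factor $e^{\kappa_j\cos\theta_j}$ by $\cosh(\kappa_j\cos\theta_j)$ does not change the law of $s$. The new density $e^{-V}$ is smooth, positive and invariant under each reflection $\theta_j\mapsto\pi-\theta_j$.

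Let $\mathcal L_j=\partial_j^2-(\partial_jV)\partial_j$, and let $f$ be the mean-zero solution of $-\sum_j\mathcal L_jf=\varphi(s)-\mathbb E\varphi$. It is smooth and invariant under the reflections. Hence $X_j=\cos\theta_j\,\partial_jf$ is a continuous function of $s_j$ when the other angles are fixed.

Let $\chi$ be a primitive of $X_j$ in $s_j$. Conditionally on the other angles, integration by parts gives $\mathbb EX_j^2=-\mathbb E[\chi\mathcal L_jf]$. Lemma 1 applied to $\chi$ then yields

$$\mathbb E(\mathcal L_jf)^2\ge\kappa_j\coth(\kappa_j)\,\mathbb EX_j^2 .$$

For $j\ne k$, integration by parts gives

$$\mathbb E[\mathcal L_jf\,\mathcal L_kf]=\mathbb E(\partial_j\partial_kf)^2-(1-t)\lambda_{jk}\mathbb E[X_jX_k].$$

Summing, $\operatorname{Var}\varphi\ge\mathbb E[X^T\Gamma_tX]$, where $\Gamma_t=\operatorname{diag}(\kappa_j\coth\kappa_j)-(1-t)\Lambda$. Since $P\succeq0$, we have $\Gamma_t\succeq\gamma I$ with $\gamma=2K/(e^{2K}-1)$. Also $\operatorname{Var}\varphi=\mathbb E[X\cdot\nabla\varphi]$, so Cauchy–Schwarz gives

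$$\operatorname{Var}\varphi\le\mathbb E[\nabla\varphi^T\Gamma_t^{-1}\nabla\varphi].$$

This proves (iii) and the upper bound in (ii). It also shows that $s$ has covariance at most $I/\gamma$ under every $\nu_{t,y}$. As $y$ is arbitrary, the centered log-Laplace transform of $s$ is at most $|v|^2/(2\gamma)$. The variational formula for entropy therefore gives, under every $\nu_{t,y}$ and for $f>0$,

$$|\operatorname{Cov}(f,s)|^2\le(2/\gamma)\,\mathbb E f\,\operatorname{Ent}f.\tag{1}$$

*Localization.* Let $U=(\Lambda+KI)^{1/2}$ and $Y_t=tUs+W_t$, where $W$ is an independent Brownian motion. The posterior law of $\theta$ at time $t$ is $\nu_t=\nu_{t,UY_t}$. The martingale $m_t=\nu_t(f)$ has quadratic variation $|U\operatorname{Cov}_{\nu_t}(f,s)|^2dt$. By Itô's formula and (1),

$$\frac d{dt}\mathbb E\operatorname{Ent}_{\nu_t}f=-\frac12\mathbb E\frac{|U\operatorname{Cov}_{\nu_t}(f,s)|^2}{m_t}\ge-\frac{2K}\gamma\,\mathbb E\operatorname{Ent}_{\nu_t}f .$$

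Thus $\operatorname{Ent}f\le C\,\mathbb E\operatorname{Ent}_{\nu_1}f$. Since $\nu_1$ averages to the original law, it suffices to prove (i) for $\nu_1$.

The measure $\nu_1$ is a product. Up to rotation, each factor is a bounded perturbation of a density $\rho\propto e^{y\cos x}$ on $[-\pi,\pi]$ with $y\ge0$. These densities satisfy a uniform log-Sobolev inequality [18], which can be seen as follows. For $0\le x<\pi$, put $\tau(x)=\int_x^\pi\rho$. From $\cos x-\cos x'\ge1-\cos(x'-x)$ for $x\le x'\le\pi$, and from $\rho\ge e^{-2y}/(2\pi)$, we get

$$\frac{\tau}{\rho}\le\min\Big\{\pi-x,\frac C{\sqrt y}\Big\},\qquad\log\frac1\tau\le2y+\log\frac{2\pi}{\pi-x}.$$

Hence $\tau\sqrt{\log(1/\tau)}\le C\rho$, so the monotone map from the standard Gaussian to $\rho$ is $C$-Lipschitz. Log-Sobolev inequalities pass to Lipschitz images, bounded perturbations and products [19]. This proves (i).

Finally, each coordinate of $UY_1=U^2s+UW_1$ has second moment at most $C$. Therefore $\mathbb E\operatorname{Var}_{\nu_1}(s_j)\ge c$, and $\Sigma\succeq\mathbb E\operatorname{Cov}_{\nu_1}(s)\succeq cI$. □

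Let $\Theta=(\theta^{(1)},\dots,\theta^{(N)})$ be an independent sample. We measure the distance between samples by the Euclidean distance between the arrays $(e^{\mathrm i\theta_j^{(i)}})$. Inequality (i) holds for $\Theta$ with the same constant. By the theorem of Aida and Stroock [20], every Lipschitz $f$ then satisfies

$$\|f-\mathbb Ef\|_q\le C\sqrt q\,\big\||\nabla f|\big\|_q,\qquad q\ge2.\tag{2}$$

In particular, Lipschitz functions are sub-Gaussian, and

$$|\mathbb E[\varphi(s)\,v\cdot s]|\le C|v|\,\big\||\nabla\varphi|\big\|_2 .\tag{3}$$

We use two further standard tools [21]. Bernstein's inequality says that an average of $N$ independent centered variables with $L^q$ norms at most $Cq$ is $O(\sqrt{x/N})$ in absolute value with probability $1-2e^{-x}$, for $x\le CN$. A *net argument* is a union bound over a fine net of the unit sphere, or over pairs of its points. Such a net has $e^{O(p)}$ points.

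Throughout, $d\ge p$ is a confidence parameter, $N\ge Cd$, and

$$\delta=\sqrt{d/N}.$$

### 2.3. Parameter Learning: The Pseudo-Likelihood

Let $F(\eta)=\log I_0(|\eta|)$ for $\eta\in\mathbb R^2$. This is the cumulant generating function of the uniform law on the circle. It is even in its second argument, its Hessian is positive definite, and its derivatives of orders one to four are bounded. Subscripts on $F$ denote partial derivatives.

For any real $p\times p$ matrix $Q$, put $\eta_j(Q,\theta)=(q_{jj},(Q^\circ s)_j)$. The true parameter is $\Xi=\operatorname{diag}(\kappa)+\Lambda$. Given the other angles, $\theta_j$ has density proportional to $\exp\{\eta_j(\Xi,\theta)\cdot(\cos\theta_j,s_j)\}$. Up to an additive constant, the log pseudo-likelihood is $-NL(Q)$, where

$$L(Q)=\frac1N\sum_{i,j}\Big[F(\eta_j(Q,\theta^{(i)}))-\eta_j(Q,\theta^{(i)})\cdot(\cos\theta^{(i)}_j,s^{(i)}_j)\Big].$$

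The function $L$ is convex and is a sum of functions of the separate rows of $Q$. Let $S$ and $M(Q)$ be the $N\times p$ matrices with entries $s_j^{(i)}$ and $F_2(\eta_j(Q,\theta^{(i)}))$. Then

$$(\nabla L)^\circ=\frac{\big((M(Q)-S)^TS\big)^\circ}N,\qquad(\nabla L)_{jj}=\frac1N\sum_i\big[F_1(\eta_j(Q,\theta^{(i)}))-\cos\theta_j^{(i)}\big].\tag{4}$$

Put $G(D)=\mathbb E\nabla L(\Xi+D)$ and $\mathcal H=\mathbb E\nabla^2L(\Xi)$. Note that $G(0)=0$. Hessians are regarded as operators for the Frobenius inner product.

#### 2.3.1. Sample Properties

**LEMMA 2.** *There are constants $a_0,A_0>0$ with the following properties.*

*(i) For fixed $Q$ with $\|Q-\Xi\|\le1$, we have $\|M(Q)\|\le A_0\sqrt N$ with probability at least $1-e^{-N}$. The set*

$$\mathcal A=\Big\{\Theta:\ \|S\|\le A_0\sqrt N,\ \ \|M(\Xi)\|\le A_0\sqrt N,\ \ \min_{|v|=1}|Sv|_1\ge2a_0N\Big\}$$

*has probability at least $1-Ce^{-cN}$.*

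*(ii) Let $\Theta$ be within distance $a_0\sqrt N$ of $\mathcal A$. Then $\nabla^2L\preceq C$ everywhere, and $\nabla^2L(Q)\succeq c$ whenever $\max_j|Q_j-\Xi_j|\le2$.*

*(iii) If $\Theta$ and $\Theta'$ are both within that distance of $\mathcal A$, then*

$$\|\nabla L(Q;\Theta)-\nabla L(Q;\Theta')\|_F\le C\Big(1+\|Q\|+\frac{\|M(Q;\Theta)\|}{\sqrt N}\Big)\frac{\operatorname{dist}(\Theta,\Theta')}{\sqrt N}.$$

*(iv) Fix $Q$ with $\|Q-\Xi\|\le1$ and a linear map $\mathcal T$ with $\|\mathcal TX\|_F\le C\|X\|_F$. With probability at least $1-Ce^{-2d}$,*

$$\|\mathcal T(\nabla L(Q)-\mathbb E\nabla L(Q))\|\le C\delta .$$

*Proof.* (i) For a unit vector $v$, the variables $|Sv|$ and $|M(Q)v|$ are $C$-Lipschitz. Their second moments are at most $CN$, by oddness and (2). The variable $|Sv|_1$ is $\sqrt N$-Lipschitz. Its mean is at least $cN$ by Hölder's inequality, since $\|v\cdot s\|_2\ge c$ and $\|v\cdot s\|_4\le C$. Net arguments give the upper bounds and then the lower bound.

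(ii) Here $\|S\|\le C\sqrt N$ and $|Sv|_1\ge a_0N$ for unit $v$. The first fact gives the upper bound. For the lower bound, fix $j$. We have $\sum_i|\eta_j(Q,\theta^{(i)})|^2\le CN$, so all but $\epsilon N$ of the vectors $\eta_j$ have norm at most $C/\sqrt\epsilon$. For a small constant $\epsilon$, discarding the exceptions lowers $|Sv|_1$ by at most $C\sqrt\epsilon N\le a_0N/2$. On the remaining indices, $\nabla^2F\succeq cI$ and $\sum(v\cdot s^{(i)})^2\ge a_0^2N/4$. This proves the bound for row $j$.

(iii) We have $\|M-M'\|_F\le C\|Q\|\operatorname{dist}(\Theta,\Theta')$, and the same bound holds with $F_1$ in place of $F_2$. Now use (4), Cauchy–Schwarz on the diagonal, and the identity

$$(M-S)^TS-(M'-S')^TS'=(M-S)^T(S-S')+(M-M'-S+S')^TS'.$$

(iv) Let $\|X\|_F\le1$. One observation contributes

$$\sum_jx_{jj}\big(F_1(\eta_j)-\cos\theta_j\big)+e^TX^\circ s,\qquad e_j=F_2(\eta_j)-s_j,$$

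to $\langle X,N\nabla L(Q)\rangle$. The gradient of this expression has norm at most $C(1+|X^\circ s|+|X^{\circ T}e|)$. The last two terms are $C$-Lipschitz and have bounded second moments, by oddness and (2). Applying (2) twice bounds the centered $L^q$ norm of the contribution by $Cq$. Apply Bernstein's inequality with $X$ proportional to $\mathcal T^*(uv^T)$, followed by a net argument. □

Taking expectations shows that $c\preceq\mathcal H\preceq C$. The operator $\mathcal H$ acts on each row separately.

#### 2.3.2. Population Properties

Let $\mathcal S$ be either the space of symmetric matrices or the space of all $p\times p$ matrices, and let $\Pi$ be the orthogonal projection onto $\mathcal S$. Let

$$R=\operatorname{diag}(\kappa)^{-1/2}P\operatorname{diag}(\kappa)^{-1/2},$$

which has unit diagonal. We consider two conditions. The thresholds $\varepsilon(K)>0$ and $\kappa_0(B)\ge B$ are fixed in the next proof and do not depend on $p$.

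- **(W)** *Weak rows:* $\max_j|\Lambda_j|\le\varepsilon(K)$.
- **(HC)** *High concentration:* for some $B\ge1$, $B^{-1}I\preceq R\preceq BI$ and $\min_j\kappa_j\ge\kappa_0(B)$.

Condition (W) does not require $\|\Lambda\|$ to be small. Condition (HC) allows strong dependence between individual angles.

**LEMMA 3.** *Suppose that $\mathcal S$ is the space of all matrices, or that (W) or (HC) holds. There is $r=r(K)\in(0,1]$ such that*

$$\|D\|\le C\|\Pi G(D)\|\qquad\text{for all }D\in\mathcal S\text{ with }\|D\|\le r .$$

*Proof.* Write $a_j=D_{jj}$, $y=D^\circ s$, $\psi=\Lambda s$ and $\varrho=\max_j|D_j|\le\|D\|$. By (2), $\|y_j\|_4\le C\varrho$.

*Linearization.* Let $\rho_j$ be the remainder in the first-order Taylor expansion of $F_2(\kappa_j+a_j,\psi_j+y_j)$ about $(\kappa_j,\psi_j)$. Its derivatives in $\psi_j$ and $y_j$ are $O(a_j^2+y_j^2)$ and $O(|a_j|+|y_j|)$ respectively. So for a unit vector $u$, the gradient of $u\cdot\rho$ has $L^2$ norm at most $C\|D\|^2$. By (3), $\|\mathbb E\rho s^T\|\le C\|D\|^2$. The diagonal entries of $G(D)-\mathcal HD$ are also $O(\|D\|^2)$. Hence

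$$\|G(D)-\mathcal HD\|\le C\|D\|^2,$$

and it suffices to prove $\|D\|\le C\|\Pi\mathcal HD\|$ on $\mathcal S$.

Let $\alpha_j,\beta_j,w_j,w_j'$ be the values of $F_{11},F_{12},F_{22},F_{222}$ at $(\kappa_j,\psi_j)$. Put $W=\operatorname{diag}(\mathbb Ew)$, $\tilde w=w-\mathbb Ew$ and $T=\mathbb E[(\tilde w\circ y)s^T]$, where $\circ$ is the entrywise product. Then

$$(\mathcal HD)_{jj}=a_j\mathbb E\alpha_j+\mathbb E\beta_jy_j,\qquad(\mathcal HD)^\circ=\big(\operatorname{diag}(a)\mathbb E[\beta s^T]+WD^\circ\Sigma+T\big)^\circ.\tag{5}$$

Since $\mathbb E\psi_j^2\le C$, both $\mathbb E\alpha_j$ and $\mathbb Ew_j$ lie in $[c,C]$. By (3), $\|\mathbb E\beta s^T\|\le C$.

Put $\varepsilon=\max_j|\Lambda_j|\le K$. The functions $F_2$, $F_{12}$ and $F_{222}$ are odd and Lipschitz in their second argument. Their values at $(\kappa_j,\psi_j)$ therefore have $L^4$ norm at most $C\varepsilon$.

The gradient in $s$ of $u\cdot(\tilde w\circ y)$ is $D^{\circ T}(u\circ\tilde w)+\Lambda(u\circ y\circ w')$. Applying (2) to each coordinate of the first term bounds its second moment by $C\varepsilon^2\sum_{j,k}u_j^2D_{jk}^2\le C\varepsilon^2\varrho^2$. The second term obeys the same bound. By (3),

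$$\|T\|\le C\varepsilon\varrho.\tag{6}$$

*All matrices.* Since $\mathcal H\succeq c$ acts row by row, $\varrho\le C\|\mathcal HD\|$. The diagonal of $WD^\circ\Sigma$ is $O(\varrho)$, so (5) and (6) give $\|WD^\circ\Sigma\|\le C\|\mathcal HD\|$. Both $W$ and $\Sigma$ have bounded inverses, and the claim follows.

*Symmetric matrices under (W).* The first equation in (5) gives $\max_j|a_j|\le C\|\Pi\mathcal HD\|+C\varepsilon\varrho$. Since $y_j$ does not depend on $\theta_j$, we have $(D^\circ\Sigma)_{jj}=\mathbb E[y_jF_2(\kappa_j,\psi_j)]=O(\varepsilon\varrho)$. Hence

$$\|WD^\circ\Sigma+\Sigma D^\circ W\|\le C\|\Pi\mathcal HD\|+C\varepsilon\|D\|.$$

Put $X=W^{1/2}D^\circ W^{1/2}$ and $A=W^{-1/2}\Sigma W^{-1/2}\succeq cI$. The left side is comparable to $\|XA+AX\|$. The identity

$$X=\int_0^\infty e^{-tA}(XA+AX)e^{-tA}\,dt\tag{7}$$

then gives $\|D\|\le C\|\Pi\mathcal HD\|+C\varepsilon\|D\|$. Choose $\varepsilon(K)$ small enough to absorb the last term.

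*Symmetric matrices under (HC).* In this part, implicit constants depend only on $B$. Put $\kappa_*=\min_j\kappa_j$, $x=\operatorname{diag}(\kappa)^{1/2}s$, $J=I-R$ and $z=Jx$. Proposition 1(iii) gives $\operatorname{Var}\varphi(x)\le B\,\mathbb E|\nabla\varphi|^2$. In particular, linear forms in $x$ with bounded coefficient norm have bounded moments of each fixed order.

Rescale both the argument and the value of $\mathcal H$ by setting

$$D=\operatorname{diag}(\kappa)^{1/2}D'\operatorname{diag}(\kappa)^{1/2},\qquad\mathcal H'D'=\operatorname{diag}(\kappa)^{1/2}(\mathcal HD)\operatorname{diag}(\kappa)^{1/2}.$$

This commutes with $\Pi$. Let $a'$ be the diagonal of $D'$. Formula (5) holds for $\mathcal H'$ with $x$ in place of $s$, and with $(\alpha_j,\beta_j,w_j)$ replaced by the second derivatives at $(0,z_j)$ of

$$f_{\kappa_j}(a,z)=F(\kappa_j(1+a),\sqrt{\kappa_j}z)-\kappa_j(1+a).$$

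With $b=\sqrt{(1+a)^2+z^2/\kappa}$, we can write

$$f_\kappa=\frac{z^2}{b+1+a}-\frac12\log b+\phi(\kappa b)+\text{const},\qquad\phi(t)=\log\big(I_0(t)e^{-t}\sqrt{2\pi t}\big).$$

The standard Bessel expansion gives $\phi^{(k)}(t)=O(t^{-1-k})$ for $t\ge1$. Thus, at $a=0$, the derivatives of $f_\kappa$ of orders one to three differ from those of

$$\frac{z^2}{2(1+a)}-\frac12\log(1+a)$$

by at most $1/\kappa$ times a fixed polynomial in $|z|$. In particular, the rescaled $(\alpha_j,\beta_j,w_j)$ are approximately $(z_j^2+\frac12,-z_j,1)$. The conditional mean and variance of $x_j$ given the other angles are approximately $z_j$ and $1$.

If each $e_j=e_j(z_j)$ is such an error term, the variance inequality and Cauchy–Schwarz give, as in (3),

$$\|\mathbb Eex^T\|=O(1/\kappa_*),\qquad\|\mathbb E(e\circ D'^\circ x)x^T\|=O(\|D'\|/\kappa_*).$$

Conditioning in $R\,\mathbb Exx^T=\mathbb E(x-z)x^T$ now shows that $\mathbb Exx^T=R^{-1}+O(1/\kappa_*)$ in operator norm.

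Put $X=\operatorname{diag}(a')-D'^\circ$. We have $JR^{-1}=R^{-1}-I$ and $(JR^{-1}J)_{jj}=(R^{-1})_{jj}-1$. Up to an operator norm error $O(\|D'\|/\kappa_*)$, formula (5) therefore becomes

$$(\mathcal H'D')^\circ=-(XR^{-1})^\circ,\qquad(\mathcal H'D')_{jj}=(XR^{-1})_{jj}-a_j'/2 .$$

So $Y=(XR^{-1}+R^{-1}X)/2$ satisfies

$$\|Y-\operatorname{diag}(a')/2\|\le3\|\Pi\mathcal H'D'\|+O(\|D'\|/\kappa_*).$$

Identity (7) with $A=R^{-1}$ gives $-\|Y\|R\preceq X\preceq\|Y\|R$. Since $R_{jj}=1$, it follows that $|a_j'|\le\|Y\|$, so the left side of the last display is at least $\|Y\|/2$. Also $\|D'\|\le3B\|Y\|$.

For $\kappa_0(B)$ large we conclude that $\|D'\|=O(\|\Pi\mathcal H'D'\|)$. Undoing the scaling costs a factor depending only on $K$, and $B\le\kappa_0(B)\le K$. □

## 3. PENALIZED PARAMETER LEARNING

### 3.1. The Penalized Estimators

Let $\hat\mu_j=\arg\sum_i\exp(\mathrm i\theta_j^{(i)})$, and let $\Theta'$ be the sample centered at $\hat\mu$. Let $P(Q)$ be the symmetric part of $Q$ with its off-diagonal signs reversed. Then $P(\Xi)=P$, $\|P(Q)\|_F\le\|Q\|_F$ and $\|P(Q)\|\le3\|Q\|$.

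Take a symmetric prior guess $\Phi$ and a triangular confidence matrix $H$ with entries in $[0,h]$. Consider the convex problem

$$\min_{Q\in\mathcal S}\ L(Q;\Theta')+\frac1N\|(P(Q)-\Phi)\circ H\|_F.\tag{8}$$

We write $\hat P$ for $P(Q)$ at the minimizer over symmetric matrices. This is the estimator of [3]. Under the conditions of Theorem 1 its diagonal is positive, so the constraints $\kappa_j>0$ used there are inactive.

We write $\tilde P$ for $P(Q)$ at the minimizer over all matrices. This version symmetrizes only after the optimization, as nodewise methods do [22].

### 3.2. Properties

**THEOREM 1.** *For every $K\ge1$ there are $c,C>0$ such that the following holds for all $p$, all $P\in\mathcal P_K$, all $\mu$, $\Phi$, $H$, and all $d\ge p$. In each case, with probability at least $1-Ce^{-d}$, the estimator exists, is unique and satisfies the stated bounds.*

*(a) If $d^{3/2}+h\le cN$, then*

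$$\|\hat P-P\|\le C\Big(\sqrt{\frac dN}+\frac{d^{3/2}+h}N\Big).$$

*(b) If $d+h\le cN$ and (W) or (HC) holds, then*

$$\|\hat P-P\|\le C\Big(\sqrt{\frac dN}+\frac hN\Big).$$

*(c) If $d+h\le cN$, then*

$$\|\tilde P-P\|\le C\Big(\sqrt{\frac dN}+\frac hN\Big).$$

*In all three cases, the Frobenius error is at most $C(\sqrt{pd/N}+h/N)$ and $|\hat\mu-\mu|\le C\sqrt{d/N}$.*

For fixed $p$, take $d=p+2\log N$. Part (a) and the Borel–Cantelli lemma show that the global minimizer converges almost surely whenever $h=o(N)$. This contains Proposition 1 of [3].

For (b) and (c) we treat the estimator as a Lipschitz function of the data, an idea used for other convex estimators in [23,24]. Concentration then controls its fluctuations but not its mean. The next lemma uses the sign symmetry of the model to replace the estimator by its mean inside the estimating equation.

**LEMMA 4.** *Let $D(\Theta)$ be a matrix-valued function with $\|D\|\le1$. Suppose that it is $C/\sqrt N$-Lipschitz in Frobenius norm and is unchanged when any one observation changes sign. Put $\bar D=\mathbb ED$. With probability at least $1-Ce^{-2d}$,*

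$$\|D-\bar D\|\le C\delta,\qquad\|M(\Xi+D)-M(\Xi+\bar D)\|\le C\sqrt d,\qquad\|\nabla L(\Xi+D)-G(\bar D)\|\le C\delta .$$

*Proof.* Put $Z=D-\bar D$. By (2) and a net argument, $\big\|\|Z\|\big\|_q\le C\sqrt{q/N}$ for $q\ge\max(p,2)$. Markov's inequality with $q=2d$ gives the first bound.

The variable $(Z^\circ s^{(i)})_j$ is odd in $\theta^{(i)}$, so it has mean zero. Its gradient in $\Theta$ has norm at most $\|Z^\circ\|+C\sqrt{p/N}$. By (2),

$$\mathbb E\|Z\|^2+\mathbb E(Z^\circ s^{(i)})_j^2\le Cp/N.\tag{9}$$

Fix a unit vector $u$, and let $\varphi_i$ be coordinate $i$ of $(M(\Xi+D)-M(\Xi+\bar D))u$. This is also odd in $\theta^{(i)}$. We split its gradient into two parts.

The dependence through $D$ contributes at most $C\sqrt{p/N}$. Indeed, the derivative of $\varphi_i$ with respect to the matrix $D$ has Frobenius norm at most $C\sqrt p$.

The explicit dependence on $s^{(i)}$ contributes

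$$Z^{\circ T}(u\circ w)+(\Lambda+\bar D^\circ)^T\big(u\circ(w-\bar w)\big),$$

where $w_j$ and $\bar w_j$ are the values of $F_{22}$ at $\eta_j(\Xi+D,\theta^{(i)})$ and $\eta_j(\Xi+\bar D,\theta^{(i)})$. Here $|w_j-\bar w_j|\le C(\|Z\|+|(Z^\circ s^{(i)})_j|)$.

Therefore (2) and (9) give $\mathbb E\varphi_i^2\le Cp/N$. Summing over $i$ gives $\mathbb E|\varphi|\le C\sqrt p$.

The gradient of $|\varphi|$ has norm at most $C(1+\|S\|/\sqrt N)$. Since $\|S\|$ is $1$-Lipschitz with median at most $C\sqrt N$, this bound has $L^{2d}$ norm at most $C$. Thus (2) gives $\big\||\varphi|\big\|_{2d}\le C\sqrt d$. A net argument over $u$ proves the second bound.

On $\mathcal A$, the first two bounds and (4) imply $\|\nabla L(\Xi+D)-\nabla L(\Xi+\bar D)\|\le C\delta$. For the diagonal entries, use that $F_1$ is Lipschitz and that $\|SZ^{\circ T}\|\le C\sqrt N\|Z\|$. Lemma 2(iv) at the fixed matrix $\Xi+\bar D$ completes the proof. □

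*Proof of Theorem 1.*

**Step 1: centering and penalization.** We have $\mathbb E\cos\theta_j=\mathbb EF_1(\kappa_j,\psi_j)\ge c$. This follows from $F_1>0$, $\kappa_j\in[1/K,K]$ and $\mathbb E\psi_j^2\le C$. By Hoeffding's inequality, all sample means of the cosines exceed $c/2$ with probability at least $1-pe^{-cN}$.

The norm of the sample mean of $s$ is $N^{-1/2}$-Lipschitz and has expectation at most $\sqrt{p/N}$. Consequently, with probability at least $1-Ce^{-d}$,

$$\Theta\in\mathcal A,\qquad|\hat\mu|\le C\delta,\qquad\operatorname{dist}(\Theta,\Theta')\le C\delta\sqrt N\le a_0\sqrt N.\tag{10}$$

From now on, $L$ and $M$ refer to the uncentered sample $\Theta$ unless stated otherwise. Suppose that (10) holds and that $Q^*\in\mathcal S$ satisfies $\|Q^*-\Xi\|\le1$. Put

$$\tau=\|\Pi\nabla L(Q^*)\|_F+\delta\Big(1+\frac{\|M(Q^*)\|}{\sqrt N}\Big)+\frac hN .$$

The penalty in (8) is $h/N$-Lipschitz. By Lemma 2(ii) and (iii), moving from $Q^*$ to $Q^*+X$, with $X\in\mathcal S$ and $\|X\|_F\le1$, increases the objective by at least $c\|X\|_F^2-C\tau\|X\|_F$. If $\tau$ is small enough, convexity shows that

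$$\text{(8) has a unique minimizer, within Frobenius distance }C\tau\text{ of }Q^*.\tag{11}$$

It remains to find $Q^*$ with $\|Q^*-\Xi\|\le C\delta$ and $\tau$ small. The Frobenius bounds will follow as well, because then $\|Q^*-\Xi\|_F\le C\sqrt p\,\delta$.

**Step 2: part (a).** Let $\Delta=-(\Pi\mathcal H\Pi)^{-1}\Pi\nabla L(\Xi)$, with the inverse taken on $\mathcal S$. The following three facts hold with probability at least $1-Ce^{-d}$.

1. We have $\|\Delta\|\le C\delta$, by Lemma 2(iv).
2. Every row block of $\nabla^2L(\Xi)-\mathcal H$ has norm at most $C\delta$. In a fixed unit direction, the summands are bounded by $C(1+(v\cdot s)^2)$ for some $|v|\le1$. Apply Bernstein's inequality, a net argument and a union bound over the rows.
3. We have $\sup_{|v|=1}|Sv|_3\le C(N^{1/3}+\sqrt d)\le CN^{1/3}$. Indeed, $|Sv|_3$ is $1$-Lipschitz with mean at most $CN^{1/3}$, so a net argument applies.

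By fact 3 and Hölder's inequality, the third derivative of each row of $L$ is a trilinear form of norm at most $C$. Hence each row of $\nabla L(\Xi+\Delta)-\nabla L(\Xi)-\mathcal H\Delta$ has norm at most $C\delta^2$. For $Q^*=\Xi+\Delta$, this gives

$$\|\Pi\nabla L(Q^*)\|_F\le C\sqrt p\,\delta^2 .$$

On $\mathcal A$ we also have $\|M(Q^*)\|\le C\sqrt N(1+\|\Delta\|_F)\le C\sqrt N(1+\sqrt p\,\delta)$. So $\tau\le C(\delta+\sqrt p\,\delta^2+h/N)$, and (11) proves (a).

**Step 3: parts (b) and (c).** In these cases Lemma 3 applies. For $t\in[0,1]$ and $\Theta\in\mathcal A$, let $\Delta_t(\Theta)$ minimize

$$L(\Xi+X)-(1-t)\langle\nabla L(\Xi),X\rangle$$

over the convex set $\{X\in\mathcal S:\max_j|X_j|\le2\}$. The objective is strongly convex there, and $\Delta_0=0$. With $r$ from Lemma 3 and a constant $C_1$ chosen below, define

$$\mathcal G_t=\{\Theta\in\mathcal A:\ \|\Delta_t\|\le r,\ \ \|M(\Xi+\Delta_t)\|\le(A_0+2)\sqrt N\},$$

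$$\mathcal G_t'=\{\Theta\in\mathcal A:\ \|\Delta_t\|\le C_1\delta,\ \ \|M(\Xi+\Delta_t)\|\le(A_0+1)\sqrt N\}.$$

We claim that

$$\Pr(\mathcal G_t\setminus\mathcal G_t')\le Ce^{-2d}.\tag{12}$$

The minimizers of two $c$-strongly convex functions on the same convex set differ by at most $1/c$ times the difference of their gradients at either minimizer. By Lemma 2(iii), $\Delta_t$ is therefore $C/\sqrt N$-Lipschitz on $\mathcal G_t$. Both $\Delta_t$ and $\mathcal G_t$ are invariant under sign changes of the observations.

By Kirszbraun's theorem, a Lipschitz map from a subset of a Euclidean space into another Euclidean space extends with the same constant. Extend $\Delta_t$ from $\mathcal G_t$ in this way. Average the extension over the $2^N$ sign changes, and project it in Frobenius norm onto $\{X\in\mathcal S:\|X\|\le r\}$. The resulting map $D$ equals $\Delta_t$ on $\mathcal G_t$ and satisfies the hypotheses of Lemma 4. Its mean $\bar D$ lies in $\mathcal S$ and has norm at most $r$.

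Outside an event of probability $Ce^{-2d}$, the conclusions of Lemma 4 hold. By Lemma 2, we may also assume that $\|\nabla L(\Xi)\|\le C\delta$ and $\|M(\Xi+\bar D)\|\le A_0\sqrt N$. Take any $\Theta\in\mathcal G_t$ with all these properties. The row constraints are inactive, so

$$\Pi\nabla L(\Xi+D)=(1-t)\Pi\nabla L(\Xi).$$

Lemma 4 gives $\|\Pi G(\bar D)\|\le C\delta$, and Lemma 3 then gives $\|\bar D\|\le C\delta$. Hence $\|\Delta_t\|\le C_1\delta$ for a suitable $C_1$. Moreover,

$$\|M(\Xi+\Delta_t)\|\le A_0\sqrt N+C\sqrt d\le(A_0+1)\sqrt N .$$

This proves (12).

Every entry of $\nabla L(\Xi)$ has absolute value at most $2$. On $\mathcal A$, strong convexity therefore gives $\|\Delta_t-\Delta_{t'}\|_F\le Cp|t-t'|$. The corresponding matrices $M$ differ by at most $C\sqrt Np|t-t'|$. For $\delta$ small, it follows that $\mathcal G_t'\subset\mathcal G_{t'}$ whenever $|t-t'|\le c/p$.

Starting from $\mathcal G_0=\mathcal A$, apply (12) along a grid of $Cp$ values of $t$. We obtain

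$$\Pr(\mathcal G_1')\ge1-Ce^{-cN}-Cpe^{-2d}\ge1-Ce^{-d}.$$

On $\mathcal G_1'$, the matrix $Q^*=\Xi+\Delta_1$ satisfies $\|Q^*-\Xi\|\le C\delta$, $\Pi\nabla L(Q^*)=0$ and $\|M(Q^*)\|\le C\sqrt N$. Thus $\tau\le C(\delta+h/N)$, and (11) proves (b) and (c). □

## 4. AN APPLICATION TO THE CHOICE OF THE PENALTY

### 4.1. Evaluation: Minimax Lower Bounds

The benchmark comes from the usual packing argument and Fano's inequality [25].

**PROPOSITION 2.** *Let $K\ge2$, $N\ge p\ge2$, $(2/K)I\preceq\Phi\preceq(K/2)I$ and $\rho\in(0,\infty]$. For every estimator $\check P$, even one that knows $\mu$, there is $P\in\mathcal P_K$ with $\|P-\Phi\|_F\le\rho$ such that, with probability at least $1/4$,*

$$\|\check P-P\|_F\ge c\min\{\rho,\ p/\sqrt N\}.$$

*In particular, for $\rho=\infty$, the operator norm error is at least $c\sqrt{p/N}$.*

*Proof.* Let $m=p(p-1)/2$. At least half of the $2^m$ symmetric sign matrices with zero diagonal have norm at most $C\sqrt p$ [21]. A Hamming ball of radius $m/4$ contains at most $e^{-m/8}2^m$ matrices. So we can select at least $e^{m/8}/2$ matrices $X$ of norm at most $C\sqrt p$, at mutual Hamming distances greater than $m/4$. For bounded $p$, use two matrices $\pm X$ instead.

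Put $P_X=\Phi+\gamma X$, where $\gamma=c_1\min\{\rho/p,N^{-1/2}\}$. For small $c_1$, these matrices lie in $\mathcal P_K$ and within distance $\rho$ of $\Phi$. Their mutual Frobenius distances are at least $c\gamma p$.

Along a segment joining two of them, the second derivative of the log normalizing constant is $\operatorname{Var}(\gamma s^T(X-X')s/2)$. By (2) and Proposition 1(ii), this is at most $C\gamma^2p^2$. The Kullback–Leibler divergence between the $N$-sample laws is therefore at most $Cc_1^2p^2$. For small $c_1$, Fano's inequality gives the claim, and the two-point bound does so for bounded $p$. □

For $\Phi=I$ and small $c_1$, the matrices $P_X$ satisfy (W). Thus, with $d=p$ and $h=O(\sqrt{pN})$, parts (b) and (c) of Theorem 1 attain the minimax rate. Since discarding observations cannot help, $N/p\to\infty$ is necessary for uniform consistency in operator norm. Likewise, $N/p^2\to\infty$ is necessary in Frobenius norm.

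### 4.2. Results for Constant Weights

We finish with the effect of the confidence matrix. The first part below uses the standard argument for norm penalties [26].

**PROPOSITION 3.** *Let $P\in\mathcal P_K$, let $d\ge p$, and let $h_{jk}=h$ for all $j\le k$. There is $C_0=C_0(K)$ such that each statement below holds with probability at least $1-Ce^{-d}$.*

*(i) If $h=C_0\sqrt{pdN}$ and $N\ge Cd^2$, then*

$$\|\hat P-P\|_F\le C\min\big\{\|P-\Phi\|_F,\ \sqrt{pd/N}\big\}.$$

*(ii) If $N\ge Cd$, then for any $h$ and any minimizer,*

$$\|\hat P-P\|_F\ge\min\big\{\|P-\Phi\|_F,\ ch/N-C\sqrt{pd/N}\big\}.$$

*Proof.* On symmetric matrices, write $\|X\circ H\|_F=h\,n(X)$. The norm $n$ satisfies $\|X\|_F/\sqrt2\le n(X)\le\|X\|_F$. By (10) and Lemma 2(iii) and (iv), with the stated probability,

$$g:=\|\nabla L(\Xi;\Theta')\|_F\le C_2\sqrt{pd/N}$$

for a constant $C_2=C_2(K)$.

(i) Take $C_0=3C_2$, so that $\sqrt2g\le h/(2N)$. Optimality in (8) and convexity of $L$ give

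$$n(\hat P-\Phi)\le n(P-\Phi)+\tfrac12n(\hat P-P).$$

Hence $n(\hat P-P)\le4n(P-\Phi)$. The other bound is the Frobenius bound in Theorem 1(a).

(ii) There is nothing to prove if $\hat P=\Phi$. Otherwise, the derivative of the objective at $\hat P$ in the direction $\Phi-\hat P$ is nonnegative. By the upper bound in Lemma 2(ii),

$$\frac hN\,n(\hat P-\Phi)\le\big(g+C\|\hat P-P\|_F\big)\|\hat P-\Phi\|_F .$$

Divide by $\|\hat P-\Phi\|_F$ and rearrange. □

For $N\ge Cp^2$, the single choice $h=C_0p\sqrt N$ therefore attains the rate of Proposition 2 for every radius $\rho$, without knowing how accurate the guess is. For fixed $p$, constant weights and $P\ne\Phi$, part (ii) and Theorem 1 show that the estimator is consistent if and only if $h/N\to0$.

## 5. CONCLUSION AND FUTURE WORK

On the class $\mathcal P_K$, with weights $o(N)$, the Frobenius-penalized pseudo-likelihood estimator is consistent in operator norm when $N\gg p^{3/2}$. The optimal condition $N\gg p$ suffices under weak rows or high concentration. It suffices on all of $\mathcal P_K$ when the symmetrization is done last.

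We have not determined whether the symmetric estimator $\hat P$ is consistent for $p\ll N\lesssim p^{3/2}$ when neither (W) nor (HC) holds. By Step 3 of the proof, it would be enough to establish Lemma 3 for symmetric matrices on the whole class. Our constants grow quickly with $K$ and have not been optimized, so the rule in Section 4.2 specifies the order of the weights rather than their numerical value. Models with indefinite $P$ are not covered.
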